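# Reversible Transformations of Bipartite Correlations (and of Tripartite Entanglement): A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two finite-dimensional bipartite states can be converted into each other, in the limit of many copies, by local operations and sublinear communication. Three single-copy rules decompose every state into ebits, shared random bits and "prime" states. A reversible conversion exists exactly when the two decompositions are proportional, and every other conversion loses mutual information at a positive rate.

The same decomposition classifies all finite-dimensional tripartite pure states under asymptotically reversible LOCC with sublinear quantum communication. No genericity or rank assumption is made, and perfect correlations between the parties are allowed. To handle these we prove an XOR lemma for three entangled players with an arbitrary question distribution.

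## I. Introduction

Bipartite pure states are all one resource. They can be exchanged for ebits and back at a rate given by the entropy of entanglement [1], with communication that is sublinear in the number of copies [2]. Terhal *et al.* [3] used these operations, called LOq, to build a theory of all correlations, quantum and classical.

**Definition 1.** A *sum* is a finite formal combination $\mathbf a=\sum_t a_t\rho_t$ of finite-dimensional states, with $a_t\ge0$. It stands for the sequence $\mathbf a_n=\bigotimes_t\rho_t^{\otimes\lfloor a_tn\rfloor}$, whose tensor factors we call *sites*. We write $\mathbf a\to\mathbf b$ if local operations and $o(n)$ qubits of communication, in any number of rounds, take $\mathbf a_n$ to within trace distance $o(1)$ of $\mathbf b_n$. If classical communication is also free, we speak of LOCCq.

The cost of a state in ebits is the regularized entanglement of purification $E_P^\infty$ [3]. The cost of a distribution in shared bits is Wyner's common information [4]. Chen and Winter [5] joined the two: a mixture can be made from its components, together with shared bits at the rate of the Holevo information. They used this to argue that $E_P$ is not additive, which has since been proved [6].

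Behind these rates lies a more basic question: *which states are the same resource?* The mutual information $I=I(A:B)$ cannot increase under LOq [3], so a reversible conversion must conserve it. The difficulty is to find what else is conserved.

Bennett *et al.* [7] asked the same question about multipartite pure states under LOCC and LOCCq. For three parties, entropies do not decide it, and EPR and GHZ states do not generate all states reversibly [8]. Recently it was shown that no finite set does [9]. These results give obstructions, but no criterion for a given pair of states. In the classical setting, with no communication and no error, Berg *et al.* [10] showed that the deterministic self-simulations of a binary symmetric source are signed permutations of its sites.

In the present paper we answer both questions for all finite-dimensional states. Section II states the classification. Section III turns a lossless protocol into three local contractions. Sections IV and V show that these act site by site, up to certain phases, and Section VI removes the phases. Section VII completes the proof, Section VIII treats two qubits, and Section IX concludes.

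## II. The content of a state

Each local space is taken to be the support of the marginal. Pure states related by local unitaries are identified. Let $\Phi^{AB},\Phi^{AC},\Phi^{BC}$ be the EPR pairs and $\Gamma$ the GHZ state. Consider three rules which replace a tripartite pure state $\psi$ by a sum.

- **(R1)** If $\psi=\psi_1\otimes\psi_2$, replace it by the formal sum $\psi_1+\psi_2$.
- **(R2)** If $|\psi\rangle=\sum_x\sqrt{p_x}|\psi_x\rangle$, where the $\psi_x$ have orthogonal supports at each of the three parties, replace it by $H(p)\,\Gamma+\sum_xp_x\psi_x$.
- **(R3)** Suppose $|\psi\rangle=\sum_x\sqrt{p_x}|\psi_x\rangle|\varepsilon_x\rangle$, where the $\psi_x$ have orthogonal supports at $A$ and at $B$, and the $\varepsilon_x$ are states of $A$ and $B$. Replace it by $\psi'+\sum_xp_xE(\varepsilon_x)\,\Phi^{AB}$, where $|\psi'\rangle=\sum_x\sqrt{p_x}|\psi_x\rangle$ and $E$ is the entropy of entanglement. The same rule applies to the other two pairs.

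Rule (R2) extracts a common part in the sense of Gács and Körner [11]. Rule (R3) is a Koashi–Imoto decomposition [12].

**Definition 2.** A state is *prime* if it is not a product vector and no rule applies nontrivially, that is, with two factors of dimension greater than one, with at least two terms, or with an entangled $\varepsilon_x$. The *generators* are the primes, $\Gamma$, and the three EPR pairs.

The rules lower dimensions, so repeating them turns $\psi$ into a sum of generators, its *content* $[\psi]$. The content $[\rho]$ of a bipartite state is that of its purification, with the terms $\Phi^{AC}$ and $\Phi^{BC}$ deleted.

For Alice and Bob, $\Gamma$ is a shared random bit. Our main results are the following.

**Theorem 3.** *The content does not depend on the choices made in computing it. For finite-dimensional bipartite states $\rho,\sigma$ and $r>0$, the following are equivalent:*

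1. *$\rho\to r\sigma$ and $r\sigma\to\rho$;*
2. *$\rho\to r\sigma$ and $I(\rho)=rI(\sigma)$;*
3. *$[\rho]=r[\sigma]$.*

**Theorem 4.** *For finite-dimensional tripartite pure states $\psi,\phi$ and $r>0$, the following are equivalent:*

1. *$\psi\to r\phi$ and $r\phi\to\psi$;*
2. *both conversions are possible by LOCCq;*
3. *$[\psi]=r[\phi]$.*

We write $x\lesssim y$ for $x\le e^{o(n)}y$, and pass to subsequences of $n$ freely. Two sums of pure states are *linked* if there are local contractions with
$$|\langle\mathbf b_n|U_A\otimes U_B\otimes U_C|\mathbf a_n\rangle|\gtrsim1 .$$
Both theorems rest on two statements.

**Lemma 5.** *Two sums $\mathbf a,\mathbf b$ of generators are linked in each of these cases:*

*(a) they contain no $\Phi^{AC}$ or $\Phi^{BC}$, and their $AB$ marginals satisfy $\mathbf a\to\mathbf b$ and $I(\mathbf a)=I(\mathbf b)$;*

*(b) $\mathbf a\to\mathbf b$ by LOCCq, and their single-party entropies agree.*

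**Proposition 6.** *If two linked sums of generators have no generator in common, both are zero.*

**Proof of Theorems 3 and 4.** First, each rule is reversible. Cut the typical type classes of the Schmidt basis of $\varepsilon^{\otimes n}$ into equal blocks. Up to vanishing error, this exhibits $nE(\varepsilon)-o(n)$ EPR pairs and a pure remainder on $o(n)$ qubits [2]. The same holds for $\sum_x\sqrt{p_x}|xxx\rangle$ and GHZ states. Any pure state on $o(n)$ qubits can be exchanged for any other by moving it to one party, and this leaves no garbage.

For (R2) and (R3), the parties who know the typical string $x^n$ sort their systems accordingly, and correct the $o(n)$ deviations in the numbers of copies. They do this coherently in $x^n$, and then apply the conversions just described. On the $AB$ marginal no help from $C$ is needed: in (R2) the string is classical, and (R3) for a pair containing $C$ only discards local noise. Hence every state is interconvertible with its content.

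Next, common summands cancel. If $\mathbf a+\mathbf c\to\mathbf b+\mathbf c$, then reusing the catalyst gives $\mathbf a+\mathbf c/m\to\mathbf b+\mathbf c/m$. This catalyst can be made with $O(n/m)$ communication, and letting $m\to\infty$ slowly gives $\mathbf a\to\mathbf b$.

Reversibility forces equality of $I$ in Theorem 3, and of the single-party entropies in Theorem 4. Replace both states by contents and cancel their common part. By Lemma 5 and Proposition 6, nothing remains. The same argument, applied to two contents of one state, proves uniqueness. ∎

## III. Reflections and links

For a state $\alpha>0$, put $\langle a,a'\rangle_\alpha=\operatorname{Tr}a^\dagger\alpha^{1/2}a'\alpha^{1/2}$. The *slices* of an operator on $A\otimes D$ are the operators on $A$ obtained by taking matrix elements on $D$.

A unital $*$-algebra is *invariant* if $\alpha^{it}\cdot\alpha^{-it}$ preserves it. If such an algebra is written as $\bigoplus_x1\otimes\mathcal B(M_x)$, then $\alpha=\bigoplus_x\alpha_x\otimes\nu_x$. The orthogonal projection onto it is a completely positive conditional expectation, which commutes with $\alpha^z\cdot\alpha^{-z}$ [13].

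**Lemma 7.** *Let $\{y_s\}$ be closed under adjoints, and suppose that $\mathcal Y(X)=\sum_sy_sXy_s^\dagger$ fixes $\alpha^{1/2}$. Then $\mathcal Y$ is a self-adjoint Hilbert–Schmidt contraction, the commutant $\mathcal Z=\{y_s\}'$ is invariant, and the fixed space of $\mathcal Y$ is $\mathcal Z\alpha^{1/2}$.*

**Proof.** A positive map with a positive definite fixed point has spectral radius one. Expanding the squares gives
$$\sum_s\|[y_s,b]\|_\alpha^2=2\operatorname{Re}\operatorname{Tr}b^\dagger\alpha^{1/2}\big(b\alpha^{1/2}-\mathcal Y(b\alpha^{1/2})\big).$$
So the fixed space is $\mathcal Z\alpha^{1/2}$. It also contains $\alpha^{1/2}\mathcal Z$, which gives invariance. ∎

Let $\psi^{ADE}$ be pure, with $\alpha=\psi^A$. Take for $y_s$ the slices of $\alpha^{-1/4}(\psi^{AD})^{1/2}\alpha^{-1/4}$, and define $T_E$ by $\mathcal Y(\alpha^{1/4}a\alpha^{1/4})=\alpha^{1/4}(T_Ea)\alpha^{1/4}$. If $\psi$ is written as a matrix $\Psi$ from $E$ to $AD$, then $(\psi^{AD})^{1/2}=\Psi(\Psi^\dagger\Psi)^{-1/2}\Psi^\dagger$. Therefore
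$$\langle a,T_Ea'\rangle_\alpha=\operatorname{Tr}a^\dagger(\psi^{AD})^{1/2}a'(\psi^{AD})^{1/2}=\langle Na,Na'\rangle_{\psi^E},\tag{1}$$
where $Na=(\psi^E)^{-1/2}\operatorname{Tr}_A(a\psi^{AE})(\psi^E)^{-1/2}$.

Thus $0\le T_E\le1$, and its range is spanned by the slices of $\alpha^{-1/2}\psi^{AE}\alpha^{-1/2}$. Its fixed points form the invariant algebra $\mathcal Z_E=\{y_s\}'$. In the decomposition belonging to this algebra, $\psi^{AD}=\bigoplus_xp_x\rho_x\otimes\nu_x$. Purifying this expression shows that (R3) applies nontrivially unless $\mathcal Z_E$ is abelian.

The *reflection* of $\psi$ along $E$ is the canonical purification $|(\psi^{AD})^{1/2}\rangle$ on $AD\bar A\bar D$ [14]. Let $\rho,\sigma$ be the $AD$ marginals of $\psi,\phi$. For contractions $V$ on $AD$ and $W$ on $E$, Hölder's inequality gives
$$|\langle\phi|V\otimes W|\psi\rangle|^2\le\|\sigma^{1/2}V\rho^{1/2}\|_1^2\le\operatorname{Tr}\sigma^{1/2}V\rho^{1/2}V^\dagger=\langle\sigma^{1/2}|V\otimes\bar V|\rho^{1/2}\rangle.\tag{2}$$
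So links survive reflection, for states with any number of registers. Each retained register keeps its contraction, and its mirror image receives the complex conjugate.

We shall use typical projectors of product states. Their width is $o(n)$, chosen large enough that the omitted probability is negligible against the overlaps at hand. Inserting them in (2) bounds the trace norm by $2^{-|S(\rho)-S(\sigma)|/2+o(n)}$. Hence *linked sums have equal entropies on every set of registers*.

Finally, let $\alpha,\beta$ be the $A$ marginals of $\psi,\phi$, and let $W$ be a contraction on the other registers. The Schmidt decompositions give a contraction $M$, the *dual contraction*, such that for all $Y$,
$$\langle\phi|Y\otimes W|\psi\rangle=\operatorname{Tr}M^\dagger\beta^{1/2}Y\alpha^{1/2}=:\langle M,Y\rangle.\tag{3}$$

**Proof of Lemma 5(a).** Let $\rho,\sigma$ be the $AB$ marginals of $\mathbf a_n,\mathbf b_n$, with typical projectors $\Pi,\Pi'$. Put $a=2^{S(\rho^A)}$, $b=2^{S(\rho^B)}$, $c=2^{S(\rho)}$, and use primes for $\sigma$. Then $ab/c$ and $a'b'/c'$ agree up to a constant factor.

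Expand each transmitted qubit in a basis. This writes the purified protocol as a sum of $2^{o(n)}$ products of contractions, one of which has overlap $\gtrsim1$ with a purification of $\sigma$. Restrict it to the local typical subspaces. Tracing out the environments gives completely positive maps $\Lambda_A,\Lambda_B$.

The eigenvalues of $\Lambda_A(1)$ above $e^{\delta n}a/a'$ span a space of dimension $\lesssim e^{-\delta n}a'$, which has negligible weight in $\sigma^A$. Cut it off, with $\delta\to0$ slowly. We obtain
$$\Lambda_A^\dagger(1)\lesssim1,\qquad\Lambda_A(1)\lesssim a/a',\qquad\operatorname{Tr}\Pi'(\Lambda_A\otimes\Lambda_B)(\Pi)\gtrsim c,\tag{4}$$
and the corresponding bounds for $\Lambda_B$.

We claim that $a\lesssim a'$. The operator $Y=(\mathrm{id}\otimes\Lambda_B^\dagger)\Pi'$ has $\operatorname{Tr}Y^2\lesssim c'b/b'\lesssim ca'/a$. By Cauchy–Schwarz, $X=(\Lambda_A\otimes\mathrm{id})\Pi$ has $\operatorname{Tr}X^2\gtrsim ca/a'$. Let $K_e$ be Kraus operators of $\Lambda_A$, let $L_{ef}=K_e^\dagger K_f$, and put $\alpha=\rho^A$. Using $\Pi\lesssim\sqrt{c\rho}$ and (1),
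$$\sum_{e,f}\langle L_{ef},T_CL_{ef}\rangle_\alpha\gtrsim\frac a{a'},\qquad\sum_{e,f}\|L_{ef}\|_\alpha^2=\operatorname{Tr}\Lambda_A(\alpha^{1/2})^2\lesssim\frac a{a'}.\tag{5}$$

The operator $T_C$ is a tensor product over sites. So for some $\lambda<1$ and every $\delta>0$,
$$T_C\le\lambda^{\delta n}+\sum_{|D|\le\delta n}E_D,$$
where $E_D$ projects onto $\mathcal Z_C$ at all sites outside $D$. By hypothesis $\mathcal Z_C$ is abelian. Its minimal projections outside $D$ define probabilities $p_y$ and conditional states $\alpha_y$, and
$$\|E_DL\|_\alpha^2\le\sum_yp_y\|\operatorname{Tr}_{D^c}\alpha_yL\|_2^2.$$
Each matrix element of $\operatorname{Tr}_{D^c}\alpha_yL_{ef}$ has the form $\langle K_e\xi|K_f\xi'\rangle$, with fixed unit vectors $\xi,\xi'$. Its squared modulus sums over $e,f$ to at most one.

Thus $\sum_{e,f}\|E_DL_{ef}\|_\alpha^2\le d^{2|D|}$, where $d$ always denotes a bound on the site dimensions. Now (5) gives $a/a'\le e^{O(\sqrt\delta)n}$ for every $\delta$, proving the claim.

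Conditions (4) are symmetric under exchanging input and output, with $\Lambda_A$ replaced by $(a'/a)\Lambda_A^\dagger$ and likewise for $B$. So $a,b,c$ agree with $a',b',c'$ up to factors $e^{o(n)}$.

Put $K=\sum_e\pm K_e$ with independent random signs, and define $K'$ independently for Bob. By [15], $\Pr(\|K\|>t)\le e^{O(n)-t^2/2v}$, where $v=\max(\|\Lambda_A(1)\|,\|\Lambda_A^\dagger(1)\|)\lesssim1$. Take $t=n\sqrt v$. Some choice of signs then gives $\|K\|,\|K'\|\lesssim1$ and
$$\operatorname{Tr}\Pi'(K\otimes K')\Pi(K\otimes K')^\dagger\gtrsim c.$$
Rescale to contractions $U_A,U_B$, and let $V=U_A\otimes U_B$. Then $\|\sigma^{1/2}V\rho^{1/2}\|_1\ge\operatorname{Tr}\sigma^{1/2}V\rho^{1/2}V^\dagger\gtrsim1$, and Uhlmann's theorem supplies $U_C$. ∎

**Proof of Lemma 5(b).** Replace the quantum communication by $o(n)$ EPR pairs in the input. The protocol then has product Kraus operators $A_m\otimes B_m\otimes C_m$. Restrict them to the local typical subspaces, whose dimensions we call $a,b,c$.

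The numbers $q_m=\|A_m\|_2^2\|B_m\|_2^2\|C_m\|_2^2/abc$ sum to one. Hence some outcome has fidelity at least $0.9$ and probability at least $q_m/2$. Rescale it so that $\|A_m\|_2^2=a$, and likewise for the other parties. Its output then has squared norm at least $1/2$.

At most $ae^{-2\delta n}$ singular values of $A_m$ exceed $e^{\delta n}$. Since the entropies agree, the target has vanishing weight on the corresponding left singular vectors. Remove them for all three parties, and let $\delta\to0$ slowly. Expanding the extra EPR pairs in a product basis gives a link. ∎

## IV. Weakly correlated states and their features

Fix finitely many generators. We apply the same reflections to all of them.

Reflect $\psi$ along $B$, and then repeatedly along the last register $\bar A$. With $y_s$ the operators defining $T_B$, this yields the matrix product state
$$\sum_{s_1,\dots,s_l}|\alpha^{1/4}y_{s_1}\cdots y_{s_l}\alpha^{1/4}\rangle^{A\bar A}\,|s_1\cdots s_l\rangle.\tag{6}$$
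Here $l$ is a large power of two, and each $s_i$ lives on a copy of $C\bar C$. Let $R$ consist of $s_2,\dots,s_l$, and put $T=T_R$.

**Lemma 8.** *For a prime, $T$ fixes only the scalars. If $P_x$ are the minimal projections of $\mathcal Z_B$, the range of $T$ contains the slices of every $\alpha^{-1/2}P_x\psi^{AB}P_x\alpha^{-1/2}$.*

**Proof.** Suppose $\mathcal Z_R$ is nontrivial. It contains a nontrivial projection $P$ commuting with $\alpha$, and $P$ then commutes with the marginal of (6) outside $R$. In particular it commutes with $\psi^{AC}$ and with all $y_s$. So $P\psi$ and $P^\perp\psi$ are orthogonal on $A$ and on $B$.

The corresponding two parts of (6) are orthogonal on $R$. This forces $\mathcal Y^l$ to vanish on all operators $PXP^\perp$, and by self-adjointness so does $\mathcal Y$. Hence the slices on $C$ of $P(\psi^{AC})^{1/2}$ and $P^\perp(\psi^{AC})^{1/2}$ are Hilbert–Schmidt orthogonal. These positive operators therefore have orthogonal supports on $C$. Then (R2) applies, a contradiction.

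The second claim uses the block injectivity of matrix product states. The words in the $y_s$ lie in $\mathcal D=\bigoplus_xP_x\mathcal B(A)P_x$. As $m\to\infty$, $\mathcal Y^m$ tends to the projection onto $\operatorname{span}\{P_x\alpha^{1/2}\}$, whose Kraus rank is $\dim\mathcal D$. So for large $l$ the words of length $l-1$ span $\mathcal D$.

Taking slices in (6) now shows that $T$ has range $T_B(\mathcal D)$. Finally, $T_B$ commutes with $a\mapsto P_xaP_x$. ∎

Reflect (6) along $R$, and then repeatedly along the new mirror image of $A$. By (1), the marginals on $A\bar A$ are
$$\omega_k=(\alpha\otimes\bar\alpha)^{1/2}\Big(\sum_r\lambda_r^k\,f_r\otimes\bar f_r\Big)(\alpha\otimes\bar\alpha)^{1/2},\qquad k=1,2,4,\dots\tag{7}$$
Here $f_r$ is an orthonormal Hermitian eigenbasis of $T$, with eigenvalues $\lambda_r$.

For $\Gamma$, each $\omega_k$ is a shared bit. For an EPR pair it is a product, and for a prime it tends to $\alpha\otimes\bar\alpha$. Linked sums have the same total $I(\omega_k)$ for each $k$. Letting $k\to\infty$ shows that *they have the same coefficient of $\Gamma$*. In Proposition 6 this coefficient is therefore zero, and we exclude $\Gamma$ from now on.

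Call an operator *centred* if its expectation in the marginal is zero. For large $k$, write $\log\omega_k$ as a sum of two one-sided terms and a part $\kappa_k$ that is centred in each factor. Let $V_k$ be the span of the slices of $\kappa_k$. Along a subsequence, common to all our generators, $V_k$ converges to a $*$-closed space $V$. We call its elements *features*. EPR pairs have no nonzero features.

Exchanging $B$ and $C$ gives Alice a second feature space. Let $\mathcal A$ be the invariant algebra generated by both. The other two parties have algebras defined in the same way.

**Lemma 9.** *For a prime, the commutant of $\mathcal A$ is abelian.*

**Proof.** We first show that the invariant algebra $\mathcal F$ generated by $V$ contains the range of $T$. Otherwise, let $\lambda>0$ be the largest eigenvalue whose eigenspace is not in $\mathcal F$. Let $Q$ be the projection onto $\mathcal F^\perp$.

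If we keep only the eigenvalues above $\lambda$ in (7), the logarithm lies in $\mathcal F\otimes\bar{\mathcal F}$ up to one-sided terms. The remaining eigenvalues change the logarithm by
$$\lambda^k\Big(L\sum_{\lambda_r=\lambda}f_r\otimes\bar f_r+o(1)\Big).$$
Here $L$ multiplies a matrix element between eigenvalues $p,q$ of $\alpha\otimes\bar\alpha$ by $\sqrt{pq}\,(\log p-\log q)/(p-q)$. This is a positive function of $p/q$, so $L$ is invertible and commutes with $Q\otimes\bar Q$.

Hence $\lambda^{-k}(1\otimes\bar Q)\kappa_k$ has a limit which is not annihilated by $Q\otimes1$. But the slices of that limit lie in $V\subset\mathcal F$, a contradiction.

By Lemma 8, $\mathcal F$ now contains each $P_x$, and $\mathcal F\otimes\mathcal B(B)$ contains the support projection of $P_x\psi^{AB}P_x$. So for $a\in\mathcal A'$ there is an operator $c_x$ on $C$ with $aP_x|\psi\rangle=c_xP_x|\psi\rangle$. Likewise, for $a'\in\mathcal A'$ and the minimal projections $P'_y$ of $\mathcal Z_C$, we have $a'P'_y|\psi\rangle=b_yP'_y|\psi\rangle$ with $b_y$ on $B$.

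The projections $P_x$ and $P'_y$ act on $\psi$ as operators of $B$ and of $C$, respectively, so they commute. On $P_xP'_y|\psi\rangle$, both $aa'$ and $a'a$ therefore act as $b_yc_x$. Summing over $x,y$ gives $[a,a']=0$. ∎

## V. Links act site by site

Consider a link without $\Gamma$, and fix one party, say Alice, and one kind of feature. Let $\alpha=\bigotimes_i\alpha_i$ and $\beta=\bigotimes_j\beta_j$ be her input and output marginals. Let $U$ be her contraction, and put
$$U_z=\beta^{(1-z)/2}U\alpha^{z/2}.$$

We regard such an operator as a vector on all input and output sites, so operators at input sites appear transposed. In this convention, $\gamma_u$ denotes the marginal at a site $u$ on either side. A feature $v$ acts as $\gamma_u^{1/4}v\gamma_u^{-1/4}$.

We need a consequence of Marton's inequality [16]: a distribution on $n$ letters with relative entropy $\delta n$ from a product can be coupled to it at mean Hamming distance $O(\sqrt\delta\,n)$.

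**Lemma 10.** *Let $D(\varrho\|\gamma)\le\delta n$, where $\gamma=\bigotimes_u\gamma_u$ has $O(n)$ sites and $\delta\le1$. Let $e_{ua}$ be boundedly many bounded centred operators at each site.*

*(a) The Gram matrices $\operatorname{Tr}\varrho\,e_{ua}^\dagger e_{vb}$ and $\operatorname{Tr}\gamma\,e_{ua}^\dagger e_{vb}$ differ by $O(\delta^{1/4}n)$ in trace norm.*

*(b) Let $R_b^{l}=\sum c^l_{b,ua}e_{ua}$ be Hermitian, for $O(n)$ values of $b$ and boundedly many $l$. If the matrices $c^l$ have bounded operator norm, then*
$$\sum_b\Big|\operatorname{Tr}(\varrho-\gamma)\prod_le^{iR_b^l}\Big|=O(\delta^{1/4}n).$$

**Proof.** Measure each site with an informationally complete POVM. Write single-site operators as $e=\sum_x\hat e(x)E_x$, where $e\mapsto\hat e$ is linear and $*$-preserving, and $\hat1=1$. Couple the outcome strings $x,x'$ for $\varrho,\gamma$ so that they differ on a set $D$ of mean size $O(\sqrt\delta\,n)$.

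The vectors $(\hat e_{ua}(x_u))$ and $(\hat e_{ua}(x'_u))$ have norm $O(\sqrt n)$ and distance $O(\sqrt{|D|})$. Their outer products thus differ by $O(\sqrt{n|D|})$ in trace norm. This controls the blocks $u\ne v$ in (a), and the diagonal blocks contribute $O(\mathbb E|D|)$.

In (b), the product of exponentials is a tensor product over sites. Let $r_{bu}$ be the component of $\sum_lR_b^l$ at $u$, and let $m_{bu}=\sum_{l,a}|c^l_{b,ua}|^2$. The row and column sums of $m_{bu}$ are bounded. The product has the unbiased estimator $\prod_ue^{i\hat r_{bu}(x_u)}(1+O(m_{bu}))$. Passing from $x$ to $x'$ changes this by at most a constant times
$$\Big|\sum_u\big(\hat r_{bu}(x_u)-\hat r_{bu}(x'_u)\big)\Big|+\sum_{u\in D}m_{bu}.$$
The sum over $b$ is $O(\sqrt{n|D|})$. ∎

Fix orthonormal bases of the feature spaces. For a unit vector $X$, let $F_{\rm in}$ be the matrix whose columns are obtained by applying the input basis features to $X$. Define $F_{\rm out}$ likewise.

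The next lemma conditions on a few sites in order to expose structure on the rest, as in [17].

**Lemma 11.** *For some $z\to\frac12$, there is a product functional of norm at most one, on $o(n)$ of the sites, which sends $U_z$ to a vector of norm $\gtrsim1$. Its normalization $X$ has these properties on the remaining sites:*

*(a) its input and output marginals each have relative entropy $o(n)$ with respect to $\bigotimes\gamma_u$;*

*(b) there is a contraction $J$ with $\|F_{\rm out}-F_{\rm in}J\|_2^2+\|F_{\rm in}-F_{\rm out}J^\dagger\|_2^2=o(n)$.*

**Proof.** Fix a large $k$. In this proof $\delta$ denotes positive quantities that vanish as $k\to\infty$, and $o(n)$ refers to fixed $k$.

Let $\omega,\omega'$ be the products of the states (7) over the input and output sites, and write $\omega_u$ for their factors. Put
$$\zeta(z)=\operatorname{Tr}(U\otimes\bar U)\,\omega^z\,(U\otimes\bar U)^\dagger\,\omega'^{\,1-z}.$$
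This function is log-convex and at most one on $[0,1]$. By (2), $\zeta(\frac12)\gtrsim1$. Hence $(\log\zeta)''(z)=o(n)$ for some $z\to\frac12$, and $\zeta(z)\gtrsim1$ there.

Put $s=z$ at input sites and $s=1-z$ at output sites. The second derivative is the variance of $G=\log\omega-\log\omega'$ in the unit vector
$$\Theta=\zeta^{-1/2}\bigotimes_u\omega_u^{s/2}\,|U\otimes\bar U\rangle .$$
So for some number $g$,
$$\|(G-g)\Theta\|^2=o(n).\tag{8}$$

The input marginal of $\Theta$ is $\omega^{z/2}W\omega^{z/2}/\zeta$, with $\|W\|_{1/(1-z)}\le1$. Its sandwiched Rényi divergence of order $1/(1-z)$ from $\omega$ is therefore at most $-z^{-1}\log\zeta=o(n)$. This also bounds its relative entropy [18]. The same holds at the output.

*Separating the two copies.* Put $Z_u=(\gamma_u\otimes\bar\gamma_u)^{s/2}\omega_u^{-s/2}$, which tends to $1$ as $k\to\infty$. The identity lies in the interior of the separable cone. So for a suitable $t\le\delta$,
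$$(Z_uZ_u^\dagger)^{-1}-(1-t)1=\sum_r|x_ry_r\rangle\langle x_ry_r|,$$
with boundedly many terms and $\|x_r\|,\|y_r\|\le1$.

At every site apply the instrument with Kraus operators $\sqrt{1-t}\,Z_u$ and $\langle x_ry_r|Z_u$. Call a site *measured* if an outcome of the second kind occurs. This has probability at most $\delta$, so the outcome string has entropy at most $\delta n$. Every outcome leaves a product $X\otimes Y$ of unit vectors, where $X$ arises from $U_z$ as in the statement. Since $\|U_z\|_2\le1$, the squared norm before normalization is at least $\zeta$ times the probability of the outcome.

The input and output marginals of $X$ and of $Y$ have mean relative entropy at most $\delta n$ from the product states. To see this, apply data processing to the instruments on one side. Then use $Z_u\omega_uZ_u^\dagger\le e^\delta\gamma_u\otimes\bar\gamma_u$. Conditioning on the outcomes of the other side costs at most their entropy.

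Apply the instruments to (8) as well. By Markov's inequality we can fix an outcome for which:

- its probability is at least $e^{-\delta n}$, and at most $\delta n$ sites are measured;
- the four relative entropies are at most $\delta n$;
- the image of $(G-g)\Theta$ has squared norm $o(n)$ times the probability.

*Counting ranks.* View this last image as a bipartite vector across the two copies. Each measured site contributes Schmidt rank at most $d$. At the other sites, conjugation by $Z_u$ turns $\log\omega_u$ into its conjugate by $(\gamma_u\otimes\bar\gamma_u)^{s/2}$. The one-sided terms and $g$ together contribute rank at most two.

What remains is the matrix $F\kappa H^T$. Here $F=(F_{\rm in},F_{\rm out})$ is formed from $X$, using bases of $\gamma_u^{s/2}V_k\gamma_u^{-s/2}$ that are orthonormal for $\operatorname{Tr}\gamma_uf^\dagger f'$. The matrix $H$ is formed from $Y$ in the same way. The coefficient matrix $\kappa$ is block diagonal and invertible, with inverse bounded in terms of $k$. Thus $F\kappa H^T$ is within squared distance $o(n)$ of a matrix of rank $\delta n$.

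Let $N_{\rm in},N_{\rm out}$ be the numbers of columns. Let $r_F,r_H$ count the singular values of $F,H$ above $1/k$. Then $F\kappa H^T$ has at least $r_F+r_H-N_{\rm in}-N_{\rm out}$ singular values bounded below in terms of $k$, so this number is at most $\delta n$. Lemma 10(a) gives $r_H\ge\max(N_{\rm in},N_{\rm out})-\delta n$. Hence
$$r_F\le\min(N_{\rm in},N_{\rm out})+\delta n.$$

By Lemma 10(a) again, $F_{\rm in}$ and $F_{\rm out}$ are within squared distance $\delta n$ of isometries $E_{\rm in}$ and $E_{\rm out}$. Up to a similar error, both have range in one subspace of dimension $r_F$. Their range projections are therefore within squared distance $\delta n$ of each other.

Take $J=E_{\rm in}^\dagger E_{\rm out}$, and let $k\to\infty$ slowly with $n$. Replacing the bases by their limits costs $o(n)$. ∎

A linear map could still mix many sites, as it does for Gaussian variables. Finite dimension forbids this, in the spirit of the Darmois–Skitovich theorem.

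**Lemma 12.** *In all but $o(n)$ rows and columns of $J$, the squared moduli of the entries outside the $d-1$ largest sum to $o(1)$.*

**Proof.** A column corresponds to an output feature $g$ and a sum $F=\sum_iF_i$ of input features. Write $F=R_1+iR_2$ with $R_l$ Hermitian. Let $\Omega$ be a product purification of the input states $\gamma_i$.

By Lemmas 10 and 11 and a diagonal argument, we may discard $o(n)$ columns so that the following hold uniformly on the others. First, $\|(g-F)X\|\to0$. Second, $X$ and $\Omega$ give asymptotically equal expectations to $R_l^2$, and to each fixed word in the $e^{itR_l}$ with rational $t$.

Put $h_t(x)=(e^{itx}-1)/it$ and $B_t=h_t(R_1)+ih_t(R_2)$, so that $\|B_t\|\le4/t$. For a constant $c$,
$$|x-h_t(x)|^2\le c\big(x^2-2(1-\cos tx)/t^2\big)\le c\,t^2x^4 .$$
In $\Omega$, sums of centred single-site operators with bounded $\ell^2$ coefficients have bounded mixed moments of every order. It follows that $\|(g-B_t)X\|\le O(t)+o(1)$. Since $g$ commutes with each $B_t$, telescoping gives, for $m\le d$,
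$$\|g^mX-B_{t_1}\cdots B_{t_m}X\|\le\sum_{l\le m}\frac{O(t_l)}{t_1\cdots t_{l-1}}+o(1).$$

The same bound holds for $F^m\Omega-B_{t_1}\cdots B_{t_m}\Omega$. Indeed, $F\Omega=\tilde F\Omega$ for a sum $\tilde F$ of centred operators on the purifying sites, which can play the role of $g$.

Choose $1\gg t_1\gg\dots\gg t_d$. Let $p$ be a monic polynomial of degree $d$ with $p(g)=0$. Comparing the words in $X$ and in $\Omega$ gives $\|p(F)\Omega\|\to0$.

The component of $p(F)\Omega$ that is orthogonal to $\Omega$ at exactly $d$ sites has squared norm
$$(d!)^2\sum_{i_1<\dots<i_d}\ \prod_l\|F_{i_l}\Omega\|^2.$$
This is at least the $d$th power of the weight outside the $d-1$ heaviest sites. Each site has fewer than $d^2$ features, so the claim follows on enlarging the bound $d$ once. Rows are treated symmetrically. ∎

Take finitely many input and output sites, with marginals $\alpha,\beta$. A *match* is a unital $*$-algebra of operators $f\oplus v$ which is invariant for $\alpha\oplus\beta$, and in which $f$ and $v$ determine each other. An operator $Y$ *intertwines* the match if $vY=Yf$ for all its elements.

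**Lemma 13.** *Let $\Omega=\sum|x\rangle\langle x|$ be a state on these sites, with marginal $\bigotimes\gamma_u$ on each side. Write $v\sim f$ if $vy=yf$ for all $y=\beta^{-1/4}x\alpha^{-1/4}$. Then the pairs with $v\sim f$ and $v^\dagger\sim f^\dagger$ form a match.*

*Suppose also that a graph joins input sites to output sites. Assume that at each site within distance two of $u$, every feature is related by $\sim$ to a sum of features at the neighbouring sites. Then the feature space $V_u$ is **resolved**: it has an orthonormal Hermitian basis, each element of which is matched with a feature at a single site.*

**Proof.** We have $\sum xx^\dagger=\beta$ and $\sum x^\dagger x=\alpha$. So $\sim$ is the graph of an algebra isomorphism. It preserves the inner product and the expectation, hence also the bilinear form $\operatorname{Tr}\beta vv'$. For invariance, apply Lemma 7 to the $y$ and $y^\dagger$, viewed as operators on the direct sum of input and output.

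Let $j$ be an output site within distance one of $u$; input sites are symmetric. Let $v\in V_j$ be Hermitian, with $v\sim\sum_if_i$. This sum is diagonalizable with real spectrum. So each $f_i$ is diagonalizable, with real eigenvalue differences. The top spectral projection $P$ of $v$ is therefore related to a product of spectral idempotents of the $f_i$, with eigenvalues $\lambda_i$, say.

Write $f_i\sim v_i+G_i$, where $v_i\in V_j$ and $G_i$ is centred and acts on other sites. Then $(v_i+G_i-\lambda_i)P=0$, which forces $G_i=0$. Thus $V_j=\bigoplus_iV_{ji}$, where $V_{ji}$ is related to features at $i$ alone. This sum is orthogonal for both forms.

Define $D>0$ on $V_j$ by $\operatorname{Tr}\beta v^\dagger v'=\langle v,Dv'\rangle_\beta$. The antilinear map $v\mapsto D(v^\dagger)$ represents the bilinear form. It therefore preserves each $V_{ji}$, and $\sim$ carries it to the corresponding map at $i$ along every edge at $u$. The antiunitary factor in its polar decomposition is $v\mapsto v^\dagger$. So the summands of $V_u$ are $*$-closed, and $\sim$ preserves adjoints on them. ∎

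A *matching* is a link together with $\Omega(n)$ disjoint clusters of boundedly many sites. Each cluster carries one match for each party, and that party's contraction intertwines it.

**Lemma 14.** *Given a matching, choose a party, a kind of feature, and a site $u_c$ in each cluster $c$. There is a matching on enlargements of some of these clusters in which that feature space at $u_c$ is resolved. Feature spaces already resolved in $c$ stay resolved, with the same partner sites.*

**Proof.** Let $\mathcal P_c$ be the projection onto the intertwiners of the chosen party's match on $c$, orthogonal for the inner product (3). It is a corner of the conditional expectation onto the commutant of the match. So it is completely contractive, and it commutes with $Y\mapsto\beta^zY\alpha^{-z}$. In particular it acts on the vectors $Y_z$ as an orthogonal projection that does not depend on $z$.

Let $M$ be the dual contraction, and let $\mathcal P=\bigotimes_c\mathcal P_c$. By (3), $\|\mathcal PM\|\gtrsim1$ in that inner product, so $U=\mathcal PM$ again gives a link. Apply Lemmas 11 and 12 to it.

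Delete the entries of $J$ of modulus below $t$, where $t\to0$ sufficiently slowly. The remaining entries form a matrix of norm at most $1/t$, and define a graph on the sites of degree $O(t^{-2})$. Since $F_{\rm in},F_{\rm out}$ are close to isometries, Lemma 11(b) survives the deletion.

For all but $o(n)$ clusters, consider the ball of radius three about $u_c$, together with the old clusters that it meets. It has bounded size and contains no measured site. The relations of Lemma 11(b) hold on it up to $o(1)$. Its marginals on each side are within $o(1)$ of the product, by superadditivity of relative entropy with respect to product states. Along any sequence of such clusters, every limit of the reduced states of $X$ therefore satisfies the hypotheses of Lemma 13.

In such a limit, the block of $J$ between $u_c$ and any partner site has norm one. Enlarge $c$ by the sites whose block has norm above $\frac12$, and by the old clusters containing them. Since $J$ is a contraction, these enlargements have bounded size and bounded overlap. Keep $\Omega(n)$ disjoint ones.

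By compactness, the reduced state of $X$ on each of them is close to the corresponding marginal of a limit state. We may choose that marginal so that its support projection $Q_c$ satisfies
$$\langle X|Q_c|X\rangle\ge1-\epsilon,\qquad\|Q_c\mathcal P_{(c)}-Q_c\|\le\epsilon,\qquad\epsilon\to0.$$
Here $\mathcal P_{(c)}$ is the product of the old projections inside the enlarged cluster, which fixes $X$. Give the cluster the match of this marginal, with projection $\mathcal P'_c\ge Q_c$. It resolves the new feature space. It also resolves the old ones, because their bases and partners converge along subsequences.

Measuring all $Q_c$ on $X$ gives $o(n)$ failures on average. So some set $\Sigma$, containing all but $o(n)$ of the clusters, passes with probability $\gtrsim1$. Hence
$$\Big\|\bigotimes_{c\in\Sigma}Q_c\mathcal P_{(c)}\,M_z\Big\|_2\gtrsim1 .$$
Expand each factor as $Q_c$ plus an error of norm at most $\epsilon$. The total weight of the terms is $(1+\epsilon)^{|\Sigma|}\lesssim1$, and those with more than $|\Sigma|/2$ errors are exponentially small in total.

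Thus, for some $\Sigma'$ of size at least $|\Sigma|/2$, the contraction $Y=\bigotimes_{c\in\Sigma'}\mathcal P'_cM$ has $\langle M,Y\rangle=\langle Y,Y\rangle\gtrsim1$. It gives the required link. ∎

## VI. Three-player phase games

The algebras $\mathcal A$ cannot see certain phases. For example, the parties of
$$\sum_{x,y,z}\theta(x,y,z)\,|xy\rangle^A|xz\rangle^B|yz\rangle^C,\qquad|\theta|=1,$$
may multiply many copies by arbitrary phase functions of the strings they hold. We show that this collective freedom achieves nothing beyond single-copy phases.

A *game* consists of a finite set $\Delta$, a distribution $\mu>0$ on it, phases $\theta:\Delta\to U(1)$, and a label $\ell_r(t)$ for each player $r$. Its value is
$$\sup\Big|\sum_t\mu(t)\theta(t)\,\langle\chi'|\bigotimes_ru_r(\ell_r(t))|\chi\rangle\Big|.$$
The supremum is over finite-dimensional unit vectors $\chi,\chi'$ and contraction-valued functions $u_r$.

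The value depends only on the array $g$ obtained by summing $\mu\theta$ over the $t$ with given labels, and it makes sense for any complex array. It is subadditive and supermultiplicative, with $\mathrm{val}(g\otimes h)\le\mathrm{val}(g)\|h\|_1$. Put $\mathrm{val}^\infty(g)=\sup_m\mathrm{val}(g^{\otimes m})^{1/m}$. Expanding $g_l=g+(g_l-g)$ gives
$$\mathrm{val}(g_1\otimes\dots\otimes g_m)\le\big(\mathrm{val}^\infty(g)+\max_l\|g_l-g\|_1\big)^m.\tag{9}$$
In particular $\mathrm{val}^\infty$ is continuous.

Call a game *perfect* if $\mathrm{val}^\infty=1$. Then $\|g\|_1=1$, so the labels determine the phase.

**Theorem 15.** *In a perfect three-player game with labels $a,b,c$, there are phase functions $u,v,w$ such that $\theta=u(a)v(b)w(c)$ on $\Delta$.*

For 3XOR games, Bene Watts and Helton [19] proved that a perfect single-round strategy can be replaced by one using local phases on a GHZ state. Our hypothesis allows a bias that decays subexponentially under repetition. The completion and merging steps below adapt the path trick and the merging operation of [20].

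**Proof.** To *double* a game along a set of players, sample $t,t'$ independently given those players' labels. Use the phase $\theta(t)\bar\theta(t')$, and keep both copies of the other players. Doubling preserves perfection. Indeed, for fixed values of the shared labels, average the phase times the other players' operators into one contraction $V$, and apply (2). Grouping players also preserves perfection.

Regard $\Delta$ as a set of *triangles* $(a,b,c)$. A *chain* is a triple of triangles with $b_1=b_2$ and $a_2=a_3$. We use two operations.

*Completion.* Two doublings give a chain followed by a fourth triangle with $b_4=b_3$. Averaging over that triangle defines a contraction that depends only on $b_3$. So the game on chains, with labels $(a_1,b_3,(c_1,c_2,c_3))$ and phase $\theta_1\bar\theta_2\theta_3$, is perfect. It contains the old game as its constant chains.

*Merging.* Identify $c$ and $c'$ whenever $(a,b,c)$ and $(a,b,c')$ are both triangles. Define $(Nw)(a,b)=\mathbb E[\theta\,w(c)\mid a,b]$. By (3), the payoff of a strategy for $m$ rounds is $\langle M,N^{\otimes m}w\rangle$, for a contraction-valued function $M$ of the first two labels.

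Put $w=N^{*\otimes m}M$, which is contraction-valued, and pass it through $(N^*N)^k$ in each round. By Jensen's inequality, the new payoff is at least the $(2k+2)$th power of the modulus of the old one. By continuity, $\mathrm{val}^\infty$ is still one when the third strategy is passed through the projection $\lim_k(N^*N)^k$.

On each class of labels, the range of this projection is zero or is spanned by a phase function $w_0$. It cannot be zero, since the array has $\ell^1$ norm one. So the merged game, with phase $\theta w_0$, is perfect.

Apply both operations for all three players, cyclically and forever. The direct limit is a set of triangles with two properties, which hold for every ordering of the players:

- **(i)** Two labels of a triangle determine the third.
- **(ii)** Every chain is closed by a triangle $(a_1,b_3,c)$, where $c$ depends only on $(c_1,c_2,c_3)$.

A *cycle* is an integer combination of triangles in which every label cancels. Since $U(1)$ is divisible, $\theta$ factorizes exactly when it is trivial on cycles. Both operations preserve its values on cycles. These values therefore define a character on the cycles of the limit, which extends to a phase function there, again called $\theta$. Every finite configuration comes from a finite stage, so we also have:

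- **(iii)** In every iterated double, the labels determine the phase.

It suffices to factorize this $\theta$ on one connected component.

*Reduction to a group.* A *layer* is a class of triangles connected through shared $a$ or $b$ labels. By (ii), any $a$ and $b$ of one layer lie in a common triangle.

Suppose two layers contain $(a_0,b_0,c_0)$ and $(a'_0,b'_0,c_0)$. By (i) and (ii), each $a$ of the first layer has a unique $a'$ such that $(a,b_0)$ and $(a',b_0')$ have the same third label. Likewise each $b$ has a unique $b'$. By (ii), $(a,b,c)\mapsto(a',b',c)$ is a bijection between the layers.

The four triangles on $\{a,a_0\}\times\{b,b_0\}$ form a configuration of an iterated double whose only labels are the $c$'s. So by (iii), the bijection changes $\theta$ by a factor $u(a)v(b)$. A factorization on one layer thus extends to all layers, with the same $w$.

Restrict to one layer, which preserves (i)–(iii). Do the same for the other two pairs of players. Now any two labels of different players lie in a unique triangle. After relabelling, the triangles are $(a,b,ab)$ for a multiplication with identity $1$, and we may normalize $\theta(a,1)=\theta(1,b)=1$.

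The chains on $(g,h),(1,h),(1,hk)$ and on $(gh,1),(h,1),(h,k)$ have the same third labels. So (ii) and (iii) give
$$g(hk)=(gh)k,\qquad\theta(g,h)\theta(gh,k)=\theta(h,k)\theta(g,hk).$$
We have a group, and a central extension of it by $U(1)$, with $\tilde g\tilde h=\theta(g,h)\widetilde{gh}$.

*The extension splits.* Doubling produces closed rings of $2^m$ triangles, which alternately share $b$ and $a$. Their labels are the words with $c_1c_2^{-1}c_3c_4^{-1}\cdots=1$. Their phase is the inverse of the scalar $W=\tilde c_1\tilde c_2^{-1}\cdots$.

Write $W=W(o,e)$, where $o$ and $e$ list the odd and even letters. Double once more, along the odd players. By (iii),
$$W(o,e)\,W(o',e')=W(o,e')\,W(o',e)$$
whenever all four words are trivial in the group. This identity does not depend on the lift chosen at each position.

Suppose $\prod_i[g_i,h_i]=1$, and pad with identities to a suitable length. Take $o=(g_1,g_1^{-1},g_2,g_2^{-1},\dots)$ and $e=(h_1^{-1},h_1,h_2^{-1},h_2,\dots)$, and let $o',e'$ consist of identities. Then $\prod_i[\tilde g_i,\tilde h_i]=1$.

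So $U(1)$ meets the commutator subgroup trivially, and its identity character extends to a character $\chi$ of the extension. Hence $\theta(a,b)=\chi(\tilde a)\chi(\tilde b)/\chi(\widetilde{ab})$. ∎

## VII. Uniqueness of the primes

**Proof of Proposition 6.** We saw that $\Gamma$ does not occur. If no prime occurs, the three single-party entropies force equal coefficients for the EPR pairs, so these vanish too.

Suppose then that a prime occurs. Start from the matching whose clusters are the single sites of that prime, with scalar matches. Apply Lemma 14 a bounded number of times, to resolve all six feature spaces at the initial site, at its partners, and at their partners.

Let $u$ be one of these sites, and fix a party. Let $\mathcal A_{uv}$ be the part of $\mathcal A_u$ that is matched into $\mathcal A_v$. These are invariant algebras, and they generate $\mathcal A_u$. Their partners lie at different sites, so $\mathcal A_u=\bigotimes_v\mathcal A_{uv}$. By Lemma 9 this algebra acts without multiplicity. The local space therefore factorizes as $\bigotimes_vH_{uv}$, with $\mathcal A_{uv}$ acting on $H_{uv}$ without multiplicity.

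Call $v$ a neighbour of $u$ if $\mathcal A_{uv}$ is nontrivial for some party. In each cluster we choose a *root* $u$ as follows. If the initial site or one of its neighbours has at least two neighbours, take such a site. Otherwise take the initial site, which then forms an isolated pair with its neighbour. By symmetry, we may assume that $m=\Omega(n)$ roots are output sites carrying the same prime $\phi$.

For each root $u$, each neighbour $v$ and each party, measure $\bigotimes_{u'\ne u}H_{vu'}$ in a basis whose projections belong to $\bigotimes_{u'\neq u}\mathcal A_{vu'}$. These projections are matched with output projections away from the root. So the overlap of the link is a sum over outcomes $o$ of $\sqrt{p_op'_o}$ times an overlap of unit vectors, where $p_o,p'_o$ are the input and output probabilities. One of these overlaps is $\gtrsim1$.

For that outcome, the neighbours of the root in cluster $c$ are left in a pure product over $v$. Through the match, we identify this product with a vector $\xi_c$ in the space of $\phi$.

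Let $\mathcal X$ be the set of unit vectors in this space which, up to local unitaries, are either input primes or tensor products across a nontrivial factorization of the local spaces. It is compact, and it contains every $\xi_c$. It does not contain $\phi$, which is prime and does not occur in the input.

Let $t=(a,b,c)$ label the products $P_t$ of minimal central projections of the three algebras at the root. Each party's contraction commutes with its algebra at every root. By Lemma 9, it is therefore a function of that party's labels, with values in the contractions on all remaining systems. Define the array $g_\xi(t)=\langle\phi|P_t|\xi\rangle$. We have shown that
$$\mathrm{val}\Big(\bigotimes_cg_{\xi_c}\Big)\gtrsim1.\tag{10}$$

By Cauchy–Schwarz $\|g_\xi\|_1\le1$, with equality only if $P_t\xi=\theta(t)P_t\phi$ for some phases $\theta$. If $\mathrm{val}^\infty(g_\xi)=1$, Theorem 15 then makes $\xi$ equal to $\phi$ up to local unitaries.

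So by compactness, $\mathrm{val}^\infty(g_\xi)\le1-2\delta$ on $\mathcal X$, for some $\delta>0$. A fixed fraction of the arrays $g_{\xi_c}$ lie within distance $\delta$ of one of them. By (9), the left side of (10) is exponentially small in $n$, a contradiction. ∎

## VIII. Two-qubit states

Consider the purification of a two-qubit state $\rho$. If (R3) applies nontrivially, then $\rho$ is pure or a product. If (R2) applies, then $\rho=p|00\rangle\langle00|+(1-p)|11\rangle\langle11|$ in suitable bases. If (R1) applies, one factor does not involve Alice's qubit, so (R3) applies too. Every other two-qubit state is therefore prime.

**Corollary 16.** *Let $\rho,\sigma$ be two-qubit states that are neither pure, nor products, nor shared classical bits. If $\rho\to r\sigma$, then $r<I(\rho)/I(\sigma)$, unless the states are related by local unitaries.*

This applies to the Werner states $W(f)$ of [3,5], for all singlet fractions $f\ne\frac14,1$. By Proposition 6, no nontrivial reaction among finitely many of them, ebits and shared bits is reversible. This one-parameter family thus contains a continuum of independent resources.

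## IX. Discussion and conclusions

Among finite-dimensional bipartite correlations, only pure entanglement and shared randomness can be concentrated and diluted without loss. Everything else comes in indivisible units, and a conversion that conserves the mutual information conserves the number of units of each kind.

A special case of Theorem 3 settles equality in the bound $E_P^\infty\ge I/2$ of [3]. It holds exactly when the content of the state consists of ebits alone. Theorem 4 answers the tripartite question of [7] for LOCCq. Its criterion is also necessary under LOCC alone, so no countable set of states reversibly generates the three-qubit states.

The proof uses compactness, and gives no estimate of the mutual information lost when two contents differ. It also does not evaluate irreversible rates, so the problem of finding a tractable expression for $E_P^\infty$ [5] is untouched. Finally, Lemma 9 and Theorem 15 both use that there are only three parties. We leave open whether four parties admit reversible conversions of a new kind.
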